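# MiSRA: Optimal Age of Information with at Most Three Mini Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini Slotted Threshold ALOHA (MiSTA) obtains an average Age of Information (AoI) of $0.9641n$ for $n$ sources on a lossless channel. It uses one mini slot per data slot and acknowledgments seen only by the sender. We study the same feedback with $K$ mini slots when a lone data packet is received with probability $p$, while beacons and acknowledgments are reliable. Even a centralized scheduler has average AoI at least $n/(2p)$. We construct Mini Slotted Retry Access (MiSRA), which attains $n/(2p)+O(n^{2/3}\log n)$. One mini slot suffices if $p\ge 0.88$, and three suffice for every fixed $p>0$. The sources in MiSRA know $n$ and $p$, share a slot counter, and keep state between slots. The constant $1/2$ was known for $p=1$, through round robin schedules that lose a factor $2-p$ when packets can be lost. We also consider all threshold policies, a class that contains MiSTA and its extensions to several mini slots. For fixed $p<1$, their least relative excess over $n/(2p)$ in the large network limit is $2^{-\Theta(\sqrt K)}$ as $K$ grows, and it is positive for every $K$.

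## I. Introduction

Large monitoring networks need fresh data from many simple devices that share one channel. A device that listens only after its own transmissions saves energy, but it learns very little about the other devices. This paper asks how much freshness, measured by the Age of Information (AoI), must be given up for this reason, and how much of it a few short control slots can recover.

Slotted ALOHA with $n$ sources has an optimal average AoI of about $en$ [2]. Threshold ALOHA (TA) [3] silences the sources with small ages and attains $1.4169n$ [4]. Adaptive thinning based on common feedback attains $en/2$ [5]. Ahmetoglu, Yavascan and Uysal [1] placed one contention mini slot before each data slot of TA. Their main result [1, Theorem 4] is that the resulting policy, MiSTA, attains $0.9641n$ with optimized parameters. They left multiple mini slots and unreliable channels open.

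Later work settled the steady state problem on the lossless channel. The 1-persistent version of TA [6] and its role-protected version [7] use private acknowledgments to lock into a round robin, whose AoI is $(n+1)/2$. Self-Adaptive Threshold ALOHA [8] does so with broadcast feedback. If packets are received only with probability $p$, however, even a perfectly maintained round robin has AoI $(2-p)n/(2p)+1/2$. A centralized scheduler attains about $n/(2p)$ by serving each source until it succeeds [10]. Sources that all hear every acknowledgment can imitate that scheduler, and Fresh-CSMA [9] imitates centralized scheduling through carrier sensing and backoff timers. We know of no earlier policy that attains $n/(2p)$ for fixed $p<1$ with private acknowledgments and a bounded number of mini slots.

Our contributions, for the model of Section II with reliable beacons and acknowledgments, are as follows.

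- We introduce MiSRA, whose average AoI is $n/(2p)+O(n^{2/3}\log n)$ (Theorem 1). The leading term is optimal. The single mini slot of MiSTA suffices for loss rates up to $12\%$, two suffice up to $24\%$, and three suffice for every loss rate below one. Unlike MiSTA, the policy needs memory and a common slot counter.
- We determine the order of the exponent at which threshold policies approach the optimum. For fixed $p<1$, their least relative excess in large networks is $2^{-\Theta(\sqrt K)}$ (Theorem 2). Thus no fixed number of mini slots lets a threshold policy match MiSRA on a lossy channel.
- We account for the duration $\beta$ of a mini slot. For fixed $p<1$, in the large network limit, MiSRA exceeds the optimum by a fraction at most $3\beta$. The best threshold policy exceeds it by $\Theta(\beta\log^2(1/\beta))$ as $\beta\to0$ (Corollary 1).

Several ingredients come from other work. Kang and Yu [11] connected collision-free scheduling with perfect hashing, using a broadcast message. Describing a matching by positions in random lists of unequal lengths is the idea of SicHash [12]. Our list lengths and their analysis follow Luby's LT codes [13]. Deliberate collisions carry bits in multiplayer bandits [14]. In Section IV, the steady state formula extends those of [4] and [1], the geometrically spaced attempt probabilities follow the Decay protocol [15], and Lemma 5 adapts an argument of Alon, Bar-Noy, Linial and Peleg [16].

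Section II gives the model. Section III constructs and analyzes MiSRA, and Section IV treats threshold policies. Section V compares the policies and Section VI concludes. Two lemmas are proved in the appendices.

## II. System Model

There are $n\ge2$ sources and one access point (AP). A slot consists of $K$ mini slots followed by a data slot.

A source may send a beacon in any mini slot. It receives an immediate acknowledgment (ACK) if and only if no other source sends one there. A source that transmits in the data slot sends a fresh sample. If it is the only transmitter, the sample is delivered with probability $p\in(0,1]$, independently of everything else, and a delivery is acknowledged. Colliding packets are lost. We write $\varepsilon=1-p$. The channel of [1] is the case $K=1$, $p=1$.

An ACK is seen only by its addressee, and a silent source observes nothing. The AP makes no decisions. The sources know $n$, $K$, $p$ and the current slot index. They run the same program with independent private randomness and have no preassigned numbers.

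The age of source $i$ starts at $A_i[0]=1$. It satisfies $A_i[t+1]=1$ if the source delivers in slot $t$, and $A_i[t+1]=A_i[t]+1$ otherwise. The average AoI is

$$
\Delta=\limsup_{H\to\infty}\frac1{nH}\sum_{t=0}^{H-1}\sum_{i=1}^n \mathbb E A_i[t].
$$

As in [1], age is counted in slots. Unless stated otherwise, $p$ and $K$ are fixed, $n\to\infty$, and implied constants may depend on $p$ and $K$. The following bound is standard [5], [10].

**Proposition 1.** *Every policy, centralized or not, has $\Delta\ge n/(2p)$.*

*Proof.* Suppose source $i$ delivers $d_i$ times in the first $H$ slots. These slots split into at most $d_i+1$ runs on which its age is $1,2,3,\dots$, so its ages sum to at least $H^2/(2(d_i+1))$. Since $\sum_i\mathbb E d_i\le pH$, Jensen's inequality bounds the expected sum over all sources below by $n^2H^2/(2(pH+n))$. Divide by $nH$ and let $H\to\infty$. ∎

## III. Mini Slotted Retry Access

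To approach Proposition 1, almost every data slot must have exactly one transmitter, and a source that fails must try again soon. MiSRA gives each source one fixed slot per cycle and sets aside a fraction $\varepsilon$ of the data slots for retries. The difficulty is that only the failed sources know that they have failed. Sending each of them the address of a retry slot would take an unbounded number of mini slots per retry. We first show how to avoid that cost.

### A. Assigning Retry Slots to Tickets

Suppose there are $M$ *tickets* and $N$ retry slots. Each ticket has at most one holder, each source holds at most one ticket, and each holder knows its ticket. One source, the *dispatcher*, will assign retry slots. It does not initially know the set $F$ of held tickets.

A *soliton list* is a uniformly random $D$-element subset of $\{1,\dots,N\}$, where $D$ has the ideal soliton distribution [13]:

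$$
\Pr(D=1)=\frac1N,\qquad \Pr(D=d)=\frac1{d(d-1)},\quad 2\le d\le N. \tag{1}
$$

A *matching* assigns distinct slots to some of the lists, with each slot belonging to its list.

**Lemma 1.** *For $m\le N$ independent soliton lists, the expected number left unmatched by a maximum matching is at most $4\sqrt N(1+\ln N)$.*

*Proof.* See Appendix A. ∎

Draw an independent soliton list for each ticket $\ell$. Let $D_\ell$ be its size and put $B_\ell=\max\{1,\lceil\log_2D_\ell\rceil\}$. Replace list $\ell$ by the empty list whenever $B_1+\dots+B_\ell>2M$. The resulting *table* is known to all sources. It is random only for the analysis and will later be fixed. Call a set of tickets *matchable* if all its lists can be matched.

The assignment procedure has two phases.

1. **Polling ($M$ mini slots).** The dispatcher keeps a set $C$, initially empty. In mini slot $\ell$, the holder of ticket $\ell$, if there is one, sends a beacon. The dispatcher sends a beacon exactly when $C\cup\{\ell\}$ is matchable. If it sends one and receives no ACK, it adds $\ell$ to $C$. A holder that receives an ACK *quits*. A holder that receives none knows that it has been accepted.

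2. **Reading ($2M$ mini slots).** The dispatcher chooses a matching of $C$. Each ticket $\ell$ with a nonempty list has $B_\ell$ mini slots, at positions fixed by the table. An accepted holder sends beacons in all the mini slots of its ticket. The dispatcher writes the position of the assigned slot in list $\ell$ with $B_\ell$ binary digits, and sends a beacon for each digit equal to one. The holder reads an ACK as zero and its absence as one.

If the dispatcher holds a ticket itself, it processes that ticket internally by the same rule.

**Lemma 2.** *The procedure takes $3M$ mini slots. Every holder either quits or learns a retry slot, and these slots are distinct. If $F$ is independent of the table, the expected number of holders that quit is at most*

$$
\mathbb E(|F|-N)^+ +4\sqrt N(1+\ln N)+\sqrt{2M}. \tag{2}
$$

*Proof.* The first two statements follow from the description.

The final set $C$ is a maximal matchable subset of $F$, because each rejected ticket was already unmatchable together with a subset of $C$. All maximal matchable subsets of $F$ have the same size, since matchable sets form a transversal matroid [17]. Hence $|C|$ is the size of a maximum matching of $F$.

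Condition on $F$ and apply Lemma 1 to $\min\{|F|,N\}$ of its lists, before any list is emptied. This gives the first two terms of (2).

Emptying one list reduces the maximum matching by at most one. Since every $B_\ell\ge1$, at most $(\sum_\ell B_\ell-2M)^+$ lists are emptied. By (1), $\Pr(B_\ell>j)\le2^{-j}$ for all integers $j\ge0$. Thus the $B_\ell$ are dominated by independent geometric variables with mean $2$ and variance $2$. The Cauchy–Schwarz inequality gives $\mathbb E(\sum_\ell B_\ell-2M)^+\le\sqrt{2M}$. ∎

### B. Issuing Tickets When Losses Are Rare

The index of a failed data slot can serve as a ticket. This costs three mini slots per data slot. When losses are rare, most such tickets are unused, and it is cheaper to issue fewer tickets by contention. Define

$$
\gamma=1-(1-e^{-1})^3=0.7474\ldots
$$

**Lemma 3.** *Fix $\gamma'\in(0,\gamma)$. For all large $m$, there is a procedure that offers $M\le m/\gamma'+O(\log m)$ tickets in $3M$ mini slots. Each ticket goes to at most one contender, and each contender receives at most one ticket. If there are at most $m$ contenders, the expected number left without a ticket is $O(\sqrt m)$.*

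*Proof.* A stage of size $g$ offers $g$ tickets, each with three consecutive mini slots. Every remaining contender chooses one of the $3g$ mini slots uniformly and sends a beacon there. On an ACK it takes the corresponding ticket, sends beacons in the remaining mini slots of that ticket, and leaves the contention. These extra beacons prevent a second winner. Consequently, the number $Z$ of tickets taken equals the number of triples containing a mini slot chosen by exactly one contender.

With exactly $3g$ contenders, the occupancies of three given mini slots converge to independent Poisson variables of mean one. Hence $\mathbb EZ/g\to\gamma$. Changing one contender's choice changes $Z$ by at most two. The bounded differences inequality [18] gives $\Pr(Z\le\mathbb EZ-x)\le e^{-x^2/(6g)}$. Thus $\Pr(Z<\gamma'g)\le e^{-cg}$ for some $c>0$ and all large $g$. Outside this event at most $3\theta g$ contenders remain, where $\theta=1-\gamma'/3$.

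Adding a contender raises $Z$ by at most one, so it cannot reduce the number that remain. The same bound therefore holds with fewer than $3g$ contenders.

Use stage sizes $g_0=\lceil m/3\rceil$ and $g_{j+1}=\lceil\theta g_j\rceil$, and stop before the first stage with $g_j\le\sqrt m$. Since $g_j\le\theta^jg_0+1/(1-\theta)$, there are $O(\log m)$ stages, and their sizes sum to at most $m/\gamma'+O(\log m)$. Except with probability $O(e^{-c\sqrt m}\log m)$, each stage $j$ starts with at most $3g_j$ contenders, and at most $3\sqrt m$ remain at the end. ∎

### C. Definition of the Policy

For large $n$, set

$$
L=\lceil n^{2/3}\rceil,\qquad N=\lfloor\varepsilon L\rfloor+1,\qquad R=\left\lceil\frac n{L-N}\right\rceil,\qquad T=RL+1 .
$$

Since $L-N\ge pL-1$,

$$
T\le\frac np+O(n^{2/3}). \tag{3}
$$

Time is divided into cycles of $T$ slots. A cycle has one numbering slot followed by $R$ rounds of $L$ slots.

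**Numbering.** The first mini slot of cycle $c$ belongs to the number $1+(c\bmod n)$. The owner of that number, if any, sends a beacon. Each source without a number sends a beacon with probability $1/n$ and takes the number if it receives an ACK. Sources without numbers do nothing else. Source $1$ is the dispatcher.

**First attempts.** The first $L-N$ data slots of each round are *home slots*, and the last $N$ are retry slots. Source $i$ transmits in the $i$th home slot of every cycle.

**Retries.** The sources that fail in round $\rho\le R-2$ use the mini slots of round $\rho+1$ to obtain retry slots in round $\rho+2$. A separate table is used for each $\rho$.

- If $K\ge3$, take $M=L$. A failed source holds the ticket indexed by the position of its failed slot in the round. Run the procedure of Lemma 2.
- If $K\in\{1,2\}$ and $\varepsilon<K\gamma/6$, fix $\eta>0$ and $\gamma'\in(0,\gamma)$ with $6(\varepsilon+\eta)/\gamma'<K$. Run the procedure of Lemma 3 with $m=\lceil(\varepsilon+\eta)L\rceil$, and then that of Lemma 2. Together they take $6M\le KL$ mini slots for large $n$. Sources without tickets quit.

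A source that fails in either of the last two rounds also quits. A source that has delivered or quit sends no more data in that cycle. Apart from the numbers, no state is carried into the next cycle.

### D. Average AoI in Large Networks

**Theorem 1.** *Fix $p\in(0,1]$ in the model of Section II. Suppose that $K\ge3$, or that $K\in\{1,2\}$ and $1-p<K\gamma/6$. Then there are fixed tables for which MiSRA satisfies*

$$
\frac n{2p}\le\Delta\le\frac n{2p}+O(n^{2/3}\log n).
$$

*In particular, this holds with one mini slot when $p\ge0.88$, and with two when $p\ge0.76$.*

*Proof.* The lower bound is Proposition 1. We prove the upper bound in three steps.

*Step 1: numbering.* An owned number is never taken again, because its owner sends a beacon. While some source lacks a number, a free number is offered within $n$ cycles and is taken with probability at least $\frac1n(1-\frac1n)^{n-1}$. Hence the cycle $c_0$ in which the last number is taken has an exponential tail. From then on, there are no data collisions. For fixed tables, the rounds of different cycles are independent and identically distributed, and independent of $c_0$.

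*Step 2: few sources quit.* Let $Q$ be the number of sources that quit in one such cycle. For now, draw the tables independently. The held tickets in each application of Lemma 2 depend only on losses, private choices and earlier tables. They are therefore independent of the current table.

The number of failures in a round is dominated by a binomial variable with parameters $L$ and $\varepsilon$. Since $N\ge\varepsilon L$, we have $\mathbb E(|F|-N)^+\le\sqrt L$. Thus (2) is $O(\sqrt L\log L)$.

When $K<3$, more than $m$ sources fail in a round with probability at most $e^{-2\eta^2L}$, by Hoeffding's inequality. Issuing tickets then adds at most $O(\sqrt L)+Le^{-2\eta^2L}$ expected quits per round. The last two rounds add at most $2L$ quits. Altogether,

$$
\mathbb EQ=O(R\sqrt L\log L+L)=O(n^{2/3}\log n). \tag{4}
$$

Some realization of the tables satisfies (4). Fix it as part of the program.

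*Step 3: the age.* Consider cycle $c_0+c$, and let $h$ be the home slot of source $i$. Put $V_i=v$ if the source delivers in slot $h+v$ of this cycle, and $V_i=T$ if it quits. Consecutive attempts are less than $3L$ slots apart, and a cycle contains at most $T$ failures. Therefore

$$
\sum_iV_i\le3LT+TQ. \tag{5}
$$

Let $G\in\{1,\dots,c\}$ count the cycles back to the latest earlier cycle, from $c_0$ on, in which source $i$ succeeded in its home slot. Then $\Pr(G=j)=p\varepsilon^{j-1}$ for $1\le j\le c$, independently of $V_i$. Whenever $G$ exists,

$$
A_i[h+u]\le u+TG\,\mathbf 1\{u\le V_i\},\qquad 1\le u\le T.
$$

This event contributes at most $T(T+1)/2+(T/p)\mathbb EV_i$ to the expected sum of ages over the window $h+1,\dots,h+T$.

The variable $G$ fails to exist with probability $\varepsilon^c$. Since $A_i[t]\le t+1$ and $c_0$ has an exponential tail, all such windows, together with the time before the first window, contribute a finite expected total. They do not affect $\Delta$.

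Successive windows cover all remaining time. Averaging over time and over the sources, and using (5), gives

$$
\Delta\le\frac{T+1}2+\frac{3LT+T\,\mathbb EQ}{pn}.
$$

Substituting (3) and (4) proves the upper bound. The last statement follows from $\gamma/6>0.124$. ∎

## IV. Threshold Policies with Multiple Mini Slots

We now ask how close one can come to Theorem 1 while keeping the simplicity of MiSTA.

**Definition 1.** A *threshold policy* consists of an integer $\Gamma\ge1$ and a randomized contention rule, both of which may depend on $n$, $K$ and $p$. Sources with ages below $\Gamma$ are silent throughout the slot. The other sources are *active*. In every slot, each active source runs the rule with fresh independent randomness. Its decisions depend only on that randomness and on its own ACKs within the slot.

This class contains TA, MiSTA, and every extension of MiSTA that repeats its thinning step over several mini slots. Let $q(m)$ be the probability that exactly one of $m$ active sources transmits in the data slot. Put $s(m)=pq(m)$, so that $s(0)=0$. By symmetry, each of $m\ge1$ active sources delivers with probability $s(m)/m$.

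### A. Steady State Distribution

The next lemma extends [4, Lemma 1] and [1, Lemma 1] to arbitrary rules.

**Lemma 4.** *If $s(m)<1$ for all $m$, the number of active sources has a unique steady state distribution $(P_m)$. If $1\le m\le n$ and $P_{m-1}>0$, then $s(m)>0$, $\Gamma-1-n+m>0$, and*

$$
\frac{P_m}{P_{m-1}}=\frac{n-m+1}{\Gamma-1-n+m}\cdot\frac{1-s(m-1)}{s(m)}. \tag{6}
$$

*Proof.* If $\Gamma=1$, then $P_n=1$ and there is nothing to prove. Otherwise, record the deliveries in the last $\Gamma-1$ slots as a binary word, with the newest first. These deliveries come from distinct sources, which are exactly the inactive ones. A word with $n-m$ ones therefore has $m$ active sources, and the next digit is one with probability $s(m)$. The zero word is reachable from every state and has a self-loop. Hence the steady state is unique.

Set $\pi_n=1$ and define the other weights by

$$
\pi_{m-1}(1-s(m-1))=\pi_ms(m),\qquad 1\le m\le n. \tag{7}
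$$

Give weight $\pi_m$ to each word with $n-m$ ones. Let $b$ be a word of length $\Gamma-2$ with $n-m$ ones. The words $(0,b)$ and $(1,b)$ can be entered only from $(b,0)$ and $(b,1)$. Their balance equations are

$$
\pi_m=\pi_m(1-s(m))+\pi_{m-1}(1-s(m-1)),\qquad
\pi_{m-1}=\pi_ms(m)+\pi_{m-1}s(m-1).
$$

Both reduce to (7). For $m=0$, the only equation is $\pi_0=\pi_0$. Thus $P_m$ is proportional to $\binom{\Gamma-1}{n-m}\pi_m$, which gives the remaining claims. ∎

If $s(n)=0$ in this setting, then $\Delta=\infty$. If $s(n)>0$, every source has a positive chance of delivering within $\Gamma$ slots from any state. The ages then have uniformly exponential tails, and $\Delta$ is the steady state mean age of any one source.

### B. A Limit on Contention Rules

A rule with few mini slots cannot be very reliable at many different loads. Put $\phi(x)=2\min\{x,1/x\}$, with $\phi(0)=0$.

**Lemma 5.** *For every rule with $K$ mini slots, there are numbers $w_1,\dots,w_{K+1}\ge0$ such that, for all $m\ge1$,*

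$$
1-q(m)\ge\exp\Big(-\sum_{j=1}^{K+1}\phi(mw_j)\Big)-\frac{2^{K+4}}{\sqrt m}.
$$

*Proof.* See Appendix B. ∎

### C. The Best Average AoI of a Threshold Policy

Let $\Delta_n^{\rm th}$ be the infimum of $\Delta$ over threshold policies with $K$ mini slots. Its relative excess over Proposition 1 is $E_n(K,p)=2p\Delta_n^{\rm th}/n-1$.

**Theorem 2.** *For every $p\in(0,1]$ and $K\ge8$,*

$$
2^{-38}(1-p)^4\,2^{-14\sqrt K}\le\liminf_{n\to\infty}E_n(K,p)\le\limsup_{n\to\infty}E_n(K,p)\le29\cdot2^{-\sqrt K/2}.
$$

*The lower bound holds for all $K\ge0$.*

*Proof of the upper bound.* Let $J\ge1$ be the largest integer with $4J(J+1)\le K$. Then $J>\sqrt K/2-3/2$. Put $k=2^{-J}$ and take $n>2^J$.

For each $j=0,\dots,J$, assign the attempt probability $2^j/n$ to $4J$ mini slots. Active sources attempt independently with these probabilities. A source that receives an ACK sends beacons in all remaining mini slots and then sends data. No other source sends data. Thus the data slot has exactly one transmitter if and only if some mini slot has exactly one independent attempt. In particular, $0<s(m)<1$ for $1\le m\le n$.

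A mini slot with probability $1/n$ gives

$$
\frac{s(m)}m\ge\frac p{en},\qquad 1\le m\le n. \tag{8}
$$

For $m\ge kn$, one of the probabilities $\tau$ satisfies $1/2<m\tau\le1$. Each mini slot with that probability has exactly one attempt with probability $m\tau(1-\tau)^{m-1}\ge1/(2e)$. Since $(1-1/(2e))^4<1/2$, we obtain $s(m)\ge\sigma:=p(1-k)$.

Choose $\Gamma=\lceil n/\sigma\rceil+1$. Then all $P_m$ are positive, and for $m\ge kn+1$, equation (6) gives

$$
\frac{P_m}{P_{m-1}}\le\frac{(1-k)n}{n/\sigma-n}\cdot\frac{1-\sigma}{\sigma}=1-k.
$$

The steady state probability $\kappa$ that a given source is active therefore satisfies $\kappa\le k+O(1/n)$.

Let $A$ be the steady state age of that source. The values $1,\dots,\Gamma-1$ are equally likely, so $\mathbb E\min\{A,\Gamma\}=\Gamma(1+\kappa)/2$. By (8), $\Pr(A\ge\Gamma+t)\le\kappa(1-p/(en))^t$. Hence $\mathbb E(A-\Gamma)^+\le\kappa en/p$. It follows that

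$$
\limsup_{n\to\infty}\frac{2p\Delta}n\le\frac{1+k}{1-k}+2ek\le1+10k\le1+29\cdot2^{-\sqrt K/2}.
$$

*Proof of the lower bound.* By Proposition 1 we may assume $p<1$. Set

$$
\Lambda=\ln\frac{13}{1-p},\qquad I=\Big\lceil7\sqrt K+7+\frac{2\Lambda}{\ln2}\Big\rceil,\qquad k=2^{-I},\qquad \xi=\frac{k^2}{128}.
$$

Since $13^4<2^{15}$, the number $\xi$ is at least the claimed lower bound. Suppose that, for infinitely many $n$, some threshold policy has $\Delta\le(1+\xi)n/(2p)$. We derive a contradiction along these $n$.

*Step 1: the active set is often small.* Let $X$ be the time between two successive deliveries of a source in steady state. Then $X\ge\Gamma$, and the usual cycle formulas give

$$
\frac n{\mathbb EX}=\sum_mP_ms(m)\le p,\qquad
\Delta=\frac{\mathbb E[X(X+1)]}{2\mathbb EX}\ge\frac{\mathbb EX}2+\frac{\operatorname{Var}X}{2\mathbb EX}.
$$

Consequently,

$$
\Gamma\le\mathbb EX\le\frac{(1+\xi)n}p,\qquad \operatorname{Var}X\le\frac{2\xi n^2}{p^2}. \tag{9}
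$$

By Chebyshev's inequality, $|X-\mathbb EX|>kn/(4p)$ has probability at most $1/4$.

Call a delivery *crowded* if more than $kn$ sources are active in its slot. In such a slot, a given source delivers with conditional probability at most $p/(kn)$. So, for each integer $j$, the probability that $X=j$ and the delivery ending $X$ is crowded is at most $p/(kn)$. For large $n$, the fraction of crowded deliveries is therefore at most

$$
\frac14+\Big(\frac{kn}{2p}+1\Big)\frac p{kn}\le\frac45.
$$

The total delivery rate is at least $p/2$ by (9). Hence $\sum_{m\le kn}P_ms(m)\ge p/10$, and some $m_0\le kn$ has $P_{m_0}\ge1/(10(n+1))$.

*Step 2: the rule must be reliable at every larger scale.* Put $u_m=1-q(m)$, $z_m=(n-m+1)/\Gamma$, and

$$
\psi(u)=\ln\frac{p(1-u)}{1-p(1-u)},\qquad 0\le u<1.
$$

Then $-\psi'(u)=1/((1-u)(1-p+pu))$. This is at least $1$ everywhere and at most $2/(1-p)$ on $[0,1/2]$.

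Fix $i\in\{3,\dots,I\}$, and put $y=2^{-i}$ and $m'=\lfloor2yn\rfloor$. Multiplying (6) over $m_0<m\le m'$ gives

$$
\ln\frac{P_{m'}}{P_{m_0}}=\ln\frac{1-s(m_0)}{1-s(m')}+\sum_{m=m_0+1}^{m'}\Big(\ln\frac{z_m}{1-z_m}-\psi(u_m)\Big). \tag{10}
$$

The left side is at most $\ln(10(n+1))$, and the first term on the right is at least $\ln(1-p)$. By (9), $z_m\ge p(1-m/n-\xi)\ge p(1-3y)$. Each summand in (10) is therefore at least

$$
\psi(3y)-\psi(u_m)\ge u_m-\frac{6y}{1-p}.
$$

Thus $\sum_{m_0<m\le m'}u_m\le12y^2n/(1-p)+O(\log n)$. The interval $(yn,2yn]$ contains at least $yn-1$ integers, all greater than $m_0$. For large $n$ it contains an integer $m_i$ with

$$
1-q(m_i)\le\frac{13y}{1-p}=e^{\Lambda}2^{-i}. \tag{11}
$$

*Step 3: there are too few mini slots.* Apply Lemma 5 at each $m_i$. Its error term tends to zero, while its exponential term is at least $e^{-2(K+1)}$. Taking logarithms and using (11),

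$$
\sum_{i=3}^I(i\ln2-\Lambda)\le\sum_{j=1}^{K+1}\sum_{i=3}^I\phi(m_iw_j)+o(1). \tag{12}
$$

We have $m_{i+2}<m_i/2$. For fixed $j$ and a fixed parity of $i$, two geometric series show that the terms $\min\{m_iw_j,1/(m_iw_j)\}$ sum to at most $4$. The right side of (12) is therefore at most $16(K+1)+o(1)$. The left side is at least

$$
\frac{\ln2}2\,I\Big(I-\frac{2\Lambda}{\ln2}\Big)\ge\frac{49\ln2}2(\sqrt K+1)^2>16.9\,(K+1).
$$

This is a contradiction. ∎

**Remark 1.** For $K\ge1$, the lower bound must vanish at $p=1$. Take MiSTA with $\Gamma=n$, first attempt probability $\tau_1=1$, and second attempt probability $0<\tau_2<1$. Almost surely, $n-1$ consecutive deliveries eventually occur. After that, exactly one source is active in each slot and it always succeeds, so $\Delta=(n+1)/2$. This is a locking mechanism like that of [6]. It lies outside the scaling $n\tau_1\to\alpha<\infty$ under which [1] obtains $0.9641n$.

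## V. Numerical Comparison and Discussion

Table I evaluates the limiting formulas. It contains no simulation results. The MiSTA entries refer to the scaling of [1], where the throughput is at most $0.5315p$. Its lower bounds follow from the proof of Proposition 1 with that throughput in place of $p$.

**Table I.** Limit of $\Delta/n$.

| Policy | $p=1$ | $p=0.9$ | $p=0.5$ |
|---|---|---|---|
| MiSTA [1] | $0.9641$ | $\ge1.045$ | $\ge1.881$ |
| Fixed round robin | $0.5$ | $0.6111$ | $1.5$ |
| MiSRA | $0.5$ ($K=1$) | $0.5556$ ($K=1$) | $1$ ($K=3$) |
| Centralized lower bound | $0.5$ | $0.5556$ | $1$ |

Mini slots also take time. If each lasts a fraction $\beta$ of a data slot, the AoI measured in data slot durations is $(1+K\beta)\Delta$.

**Corollary 1.** *Fix $p\in(0,1)$, and consider the relative excess of $(1+K\beta)\Delta$ over $n/(2p)$ as $n\to\infty$. For MiSRA it is at most $3\beta$, and at most $\beta$ if $p\ge0.88$. For threshold policies, its infimum over $K$ is $\Theta(\beta\log^2(1/\beta))$ as $\beta\to0$.*

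*Proof.* The claims for MiSRA follow from Theorem 1. Put $b=\log_2(1/\beta)$. Taking $K=\lceil4b^2\rceil$ in Theorem 2 gives an excess of $O(\beta b^2)$. Conversely, if $K\le(b/28)^2$, Theorem 2 gives an excess of at least $2^{-38}(1-p)^4\sqrt\beta$, which exceeds $\beta b^2$ for small $\beta$. For larger $K$, the excess is at least $K\beta>\beta(b/28)^2$. ∎

Under the conditions of Theorem 1, MiSRA asymptotically beats a round robin without mini slots whenever $K\beta<1-p$. The example in [1] of a 128 bit beacon and a 2 Kbyte packet has $\beta\approx1/128$. At $p=0.9$, MiSRA then attains about $0.560n$ including the overhead, against $0.611n$ for the round robin.

## VI. Conclusion

With reliable beacons, private acknowledgments and a common slot counter, a bounded number of mini slots is enough to attain the AoI of centralized scheduling to first order. One mini slot suffices for loss rates up to $12\%$, and three suffice for every loss rate below one. Threshold policies cannot attain this value on a lossy channel with any fixed number of mini slots, although they approach it at the rate $2^{-\Theta(\sqrt K)}$.

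Our bound on the relative error of MiSRA decays only as $n^{-1/3}\log n$, so we make no claim for networks of moderate size. We have not determined whether one or two mini slots suffice for all $p$, nor the exact constant in the exponent of Theorem 2. Unreliable beacons and unequal loss rates also remain open.

## Appendix A: Proof of Lemma 1

Let $S$ be a soliton list, and let $U$ be a set of $u\ge2$ slots. For distinct $v,w\in U$, the beta integral gives

$$
\begin{aligned}
\Pr(S\cap U=\{v,w\})&=\sum_{d=2}^{N-u+2}\frac{\binom{N-u}{d-2}}{d(d-1)\binom Nd}
=\frac1N\int_0^1\sum_{d=2}^{N-u+2}\binom{N-u}{d-2}x^{d-2}(1-x)^{N-d}\,dx\\
&=\frac1N\int_0^1(1-x)^{u-2}\,dx=\frac1{N(u-1)}.
\end{aligned}\tag{13}
$$

Thus removing a specified element of $U$ reduces $|S\cap U|$ from two to one with probability $1/N$. This is Luby's release identity [13]. Removing the elements in a fixed order and summing shows that $\Pr(|S\cap U|\ge2)=(u-1)/N$.

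We build a matching in $N$ steps, starting with $U=\{1,\dots,N\}$. A list is *unreleased* if it has at least two elements in $U$, and *waiting* if it has exactly one. If some list is waiting, match the waiting list of smallest index to its remaining element, and remove that element from $U$. Any other waiting list with the same element is *lost*. If no list is waiting, remove the smallest element of $U$. After $N$ steps, every list is matched or lost.

Reveal only the removed elements and the status of each list. Any particular history is an intersection of events that each concern one list. The lists are therefore conditionally independent given the history. An unreleased list is conditioned only on $|S\cap U|\ge2$. The remaining element of a waiting list is uniform on $U$, by (13), or by symmetry if the list has size one.

The next removed element is conditionally independent of the unreleased lists. Each of them consequently starts waiting at the next step with probability $1/(|U|-1)$, independently of the others. A list is waiting at time zero with probability $1/N$. Hence the $m$ release times are independent and uniform on $\{0,\dots,N-1\}$.

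Let $X_t$ count the releases at time $t$, and let $W_t$ count the waiting lists after $t$ steps. Then $W_0=X_0$ and $W_{t+1}\le(W_t-1)^++X_{t+1}$. By induction, and since $m\le N$,

$$
W_t\le1+\max_{0\le r\le t}\sum_{j=r}^t(X_j-1)\le1+2Y,\qquad
Y=\max_{0\le t<N}\Big|\sum_{j=0}^tX_j-\frac{m(t+1)}N\Big|.
$$

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [19] gives $\Pr(Y>y)\le2e^{-2y^2/m}$. Integrating, $\mathbb EW_t\le1+\sqrt{2\pi m}\le4\sqrt N$.

At step $t+1$, each waiting list other than the chosen one is lost with conditional probability $1/(N-t)$. The expected total loss is therefore at most

$$
\sum_{t=0}^{N-1}\frac{4\sqrt N}{N-t}\le4\sqrt N(1+\ln N).\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 5

Call the $K$ mini slots and the data slot *positions*. Fix the private random choices of an active source. Its *pattern* is the set of positions in which it would transmit if it received no ACK. The patterns of the active sources are independent with a common law $\lambda$.

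Let $\mathcal B$ be the event that no position belongs to exactly one of the patterns. On $\mathcal B$, induction over the mini slots shows that no ACK is issued. The data slot then does not have exactly one transmitter. Hence $1-q(m)\ge\Pr(\mathcal B)$.

*A Poisson number of sources.* First replace $m$ by a Poisson variable $\nu$ of mean $m$. The numbers of sources with the various patterns $S$ are then independent Poisson variables with means $m\lambda(S)$.

Following the idea of [16], relabel the positions greedily. Having chosen positions $1,\dots,j-1$, let $\mathcal U_j$ be the family of patterns that avoid them. Choose as position $j$ a remaining position $x$ that minimizes $\lambda\{S\in\mathcal U_j:x\in S\}$. Call this minimum $v_j$, and put $w_j=\max_{l\le j}v_l$. These numbers do not depend on $m$.

Let $i$ be the first index with $mw_i>1$, or $i=K+2$ if there is none. The probability that no source uses any of the positions $1,\dots,i-1$ is

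$$
\exp\Big(-m\sum_{j<i}v_j\Big)\ge\exp\Big(-\sum_{j<i}\phi(mw_j)\Big). \tag{14}
$$

Now let $j\ge i$. For $i\le l\le j$, we have $\mathcal U_l\subseteq\mathcal U_i$, and position $j$ was available at step $l$. Therefore $\lambda\{S\in\mathcal U_i:j\in S\}\ge v_l$. Since $v_i$ exceeds all earlier minima, this mass is at least $w_j$.

With $x=mw_j>1$, the probability that at least two sources have patterns in $\mathcal U_i$ containing $j$ is thus at least

$$
1-(1+x)e^{-x}\ge e^{-2/x}=e^{-\phi(x)}. \tag{15}
$$

Here we used $-\ln(1-t)\le2t$ on $[0,2/e]$ and $x(1+x)e^{-x}<1$.

The events in (15) are increasing in independent Poisson counts. By Harris's inequality [20], the probability of their intersection is at least the product of their probabilities. They are also independent of the event in (14), which concerns only patterns outside $\mathcal U_i$. Together these events imply $\mathcal B$. So, with a Poisson number of sources, $\Pr(\mathcal B)\ge\exp(-\sum_j\phi(mw_j))$.

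*Exactly $m$ sources.* Take one infinite sequence of independent patterns, independent of $\nu$, and compare its first $m$ terms with its first $\nu$ terms. The event $\mathcal B$ depends only on the pattern counts truncated at two. The $t$th term changes these counts only if its pattern occurs at most twice among the first $t$ terms. At most $2^{K+2}$ of those terms have this property, so by exchangeability its probability is at most $2^{K+2}/t$.

Since $\Pr(\nu<m/2)\le4/m$ and $\mathbb E|\nu-m|\le\sqrt m$, the two probabilities of $\mathcal B$ differ by at most

$$
\frac4m+\frac{2^{K+3}}{\sqrt m}\le\frac{2^{K+4}}{\sqrt m}.\qquad\blacksquare
$$
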